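\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\f}{\tilde f}

\title{Estimation of plane similarities:\\ an elementary proof of consistency and asymptotic normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fournier, Grihon and Klein register noisy curves by rotating and rescaling a template. Their main theorem states that the least squares estimator of the angle and of the scale is consistent and asymptotically normal, even when the template is interpolated from a random grid. We give a self-contained proof that uses no empirical process theory. As the model is linear in the scale, the noise has to be controlled along one real variable only, and the fundamental theorem of calculus does this. A single argument covers the known and the interpolated template. It applies to Lipschitz templates and to any noise with finite variance.

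\medskip\noindent
\textit{Keywords:} Curve registration, Nonlinear least squares, Interpolated template

\medskip\noindent
\textit{MSC Classification:} 62F12, 62J02
\end{abstract}

\section{Introduction}

Curve registration describes a family of similar curves as deformations of one template. Its best known instance is the shape invariant model (see for example \cite{lawton,hardle,gamboa}), where abscissa and ordinate are deformed separately. Motivated by the bending moments of aircraft wings, Fournier, Grihon and Klein \cite{FGK} introduced a model in which a rotation mixes the two coordinates. They state consistency and asymptotic normality of the least squares estimator, first for a known template (their Theorem~5), and then for a template interpolated from the observation grid (their Theorem~6, the main result). All our references are to the arXiv version of their paper.

The classical limit theory of nonlinear least squares \cite{jennrich,wu} uses second derivatives in the parameter, which are not available here. With less smoothness, one usually turns to empirical processes \cite{vdV,PR}. This is the route of \cite{FGK}, and of \cite{ACZ} for a related template matching problem. Both papers obtain consistency from a Glivenko--Cantelli property, and normality from \cite[Theorem~5.23]{vdV}. The proof of that theorem rests on bracketing numbers, chaining, and a peeling argument for the rate. In \cite{FGK}, a second proof then transfers the result to the interpolated template by comparing two contrast functions. As written, this transfer is incomplete (see Section~\ref{sec:toy}).

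In this paper, we need neither the empirical process machinery nor the transfer. The model has a single nonlinear parameter. The error made by linearizing it, interpolation error included, is therefore a multiple of a Lipschitz curve $t\mapsto e(t)$ in $\R^N$. The scalar product $Z(t)$ of this curve with the noise is controlled by the identity $Z(t)^2=Z(0)^2+2\int_0^tZZ'$. This yields the rate and the limit law in one step, for both estimators. The only limit theorems we use are the law of large numbers and the central limit theorem for iid variables. We also prove that the model is identifiable and that the information matrix is invertible, two facts used without proof in \cite{FGK}.

The ingredients are classical. Bounding a supremum through the second moments of a process and of its derivative goes back at least to Whittle \cite{whittle}, and moment bounds on increments are a standard tool of parametric estimation \cite{IH}. The consistency argument follows the scheme of Jennrich \cite{jennrich}. The final comparison with the minimizer of a quadratic function is taken from Pollard \cite{pollard}.

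Section~\ref{sec:model} presents the model and the two theorems. Section~\ref{sec:comp} checks that they cover the statements of \cite{FGK}. The proofs are gathered in Section~\ref{sec:proofs}.

\section{Framework, model and analytic results}\label{sec:model}

\subsection{The observations}

The reference curve $\tilde C$ is the graph of a function $\f:[0,1]\to\R^+$. The other curves are observed with noise on the grid $\mathcal D_N=\{X_1,\dots,X_N\}$, where the $X_i$ are iid and uniform on $[0,1]$. Each curve is fitted separately, so we consider only one of them, with observed values $Y_1,\dots,Y_N$. The function $\f$ is known either on $[0,1]$ or only on $\mathcal D_N$.

\subsection{Transformation model}

Fix $0<\theta_0<\theta_1<\pi/2$ and $0<\lambda_{\min}<\lambda_{\max}$. The parameter is
\[
\alpha=(\theta,\lambda)\in\Theta=[-\theta_0,\theta_1]\times[\lambda_{\min},\lambda_{\max}].
\]

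\begin{definition}
Let $L=\cot\theta_0$. The class $\G$, endowed with the uniform distance, consists of the functions $g:[0,1]\to\R$ such that
\[
g(1)=0,\qquad 0\le g(u)-g(v)<L(v-u)\quad\text{for all }u<v .
\]
\end{definition}

For $g\in\G$ and $\alpha\in\Theta$, put
\[
p(u)=(1-u)\cos\theta+g(u)\sin\theta,\qquad q(u)=(u-1)\sin\theta+g(u)\cos\theta .
\]
The transformation of \cite{FGK} rotates the graph of $g$ by $\theta$ around $(1,0)$, brings the abscissas back to $[0,1]$, and multiplies the ordinates by $\lambda$:
\[
T_\alpha(u,g(u))=\Big(1-\frac{p(u)}{p(0)},\ \lambda q(u)\Big).
\]
For $u<v$, the definition of $\G$ gives
\begin{equation}\label{slope}
\frac{p(u)-p(v)}{v-u}\quad
\begin{cases}
\ \ge\cos\theta_1&\text{if }\theta\ge0,\\
\ >\sin(\theta+\theta_0)/\sin\theta_0&\text{if }\theta<0 .
\end{cases}
\end{equation}
Thus $p$ decreases strictly to $p(1)=0$, and for each $x\in[0,1]$ the equation
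\begin{equation}\label{abscissa}
p(u)=(1-x)\,p(0)
\end{equation}
has exactly one solution $u\in[0,1]$. The transformed curve is the graph of
\[
r_{\alpha,g}=\lambda h_{\theta,g},\qquad\text{where } h_{\theta,g}(x)=q(u)\text{ and $u$ solves \eqref{abscissa}.}
\]
We make one assumption on the template.
\begin{itemize}
\item[] \textbf{(H)}: $\f$ belongs to $\G$ and is not affine.
\end{itemize}

\subsection{Regression model}

For an unknown $\alpha^*=(\theta^*,\lambda^*)\in\Theta$, we observe
\[
Y_i=r_{\alpha^*,\f}(X_i)+\epsilon_i,\qquad i=1,\dots,N .
\]
The $\epsilon_i$ are iid, centered, of finite variance $\sigma^2$, and independent of the grid. This includes the Gaussian noise of \cite{FGK}.

\subsection{Estimation}

The contrast associated with a template $g\in\G$ is
\[
M_N(\alpha,g)=\frac1N\sum_{i=1}^N\big(Y_i-r_{\alpha,g}(X_i)\big)^2 .
\]
It is continuous in $\alpha$ by Lemma~\ref{geom} below. By a minimizer we mean any measurable choice of a minimum point in $\Theta$.

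\subsubsection{Estimation with a known template}

Let $\hat\alpha_N$ be a minimizer of $M_N(\cdot,\f)$.

\begin{theorem}\label{known}
Assume (H).
\begin{itemize}
\item[i)] $\hat\alpha_N\to\alpha^*$ almost surely.
\item[ii)] Let $\alpha^*$ be interior to $\Theta$. Then the gradient $\dot T(x)$ of $\alpha\mapsto r_{\alpha,\f}(x)$ at $\alpha^*$ exists for almost every $x$, the matrix $V=2\,\E[\dot T(X_1)\dot T(X_1)^\top]$ is finite and invertible, and
\[
\sqrt N(\hat\alpha_N-\alpha^*)\xrightarrow[N\to\infty]{\mathcal L}\mathcal N(0,\Gamma),\qquad \Gamma=2\sigma^2V^{-1}.
\]
\end{itemize}
\end{theorem}

\subsubsection{Estimation with an interpolated template}

Let $\f_N$ be the broken line through the points $(X_i,\f(X_i))$ and $(1,0)$. To the left of the first grid point a convention is needed, which \cite{FGK} leaves implicit. One may extend the line horizontally, prolong its first segment, or join it to $(0,\f(0))$ if this point is known. In each case all slopes lie in $(-L,0]$, so $\f_N\in\G$. Let $\hat{\hat\alpha}_N$ be a minimizer of $M_N(\cdot,\f_N)$.

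\begin{theorem}\label{interp}
Assume (H).
\begin{itemize}
\item[i)] $\hat{\hat\alpha}_N\to\alpha^*$ almost surely.
\item[ii)] Let $\alpha^*$ be interior to $\Theta$. Then $\sqrt N(\hat{\hat\alpha}_N-\hat\alpha_N)\to0$ in probability, and
\[
\sqrt N(\hat{\hat\alpha}_N-\alpha^*)\xrightarrow[N\to\infty]{\mathcal L}\mathcal N(0,\Gamma).
\]
\end{itemize}
\end{theorem}

\section{Comparison with the original results}\label{sec:comp}

Nothing in this section is used in the proofs.

\subsection{The assumptions}

\emph{Every template of \cite{FGK} satisfies (H).} There, $\f$ is differentiable and decreasing, with $\f(0)>0$ and $\f(1)=\f'(1)=0$. In particular, it is not affine. Moreover, the definition of the model \cite[Definition~4]{FGK} requires \eqref{abscissa} to have a unique solution for every $x$ and $\theta$. Take $\theta=-\theta_0$. The continuous function $1-p/p(0)$ fixes $0$ and $1$ and takes each value of $[0,1]$ once, so it stays in $[0,1]$ and is strictly monotone. Since $p'(1)=-\cos\theta_0<0$, the function $p$ is strictly decreasing. This is exactly the inequality $\f(u)-\f(v)<L(v-u)$.

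\emph{The other assumptions of \cite{FGK} are not needed.} These are the conditions on the observed curves, the bound on derivatives in their Theorem~6, and the positivity condition (A2). Removing (A2) matters: when $\theta>0$ and $\f(1)=\f'(1)=0$, the ordinate $q(u)$ is negative for $u$ just below $1$.

\emph{In part ii), $\alpha^*$ has to be interior.} This condition is tacit in \cite{FGK}, and it is necessary when $\sigma>0$. At a boundary point, the normalized error stays in a half-plane, so it cannot have a nondegenerate Gaussian limit.

\subsection{A toy example}\label{sec:toy}

In \cite{FGK}, the convergence $\sqrt N(\hat{\hat\alpha}_N-\hat\alpha_N)\to0$ is deduced from the fact that the two contrasts differ uniformly by $o_{\PP}(N^{-1/2})$. Such a bound is not sufficient. The functions $a\mapsto a^2$ and $a\mapsto|a^2-1/N|$ differ by at most $1/N$, and yet their minimizers are $N^{-1/2}$ apart. For this reason, we compare the vectors of fitted values rather than the contrasts.

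\section{Proofs and technical results}\label{sec:proofs}

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product in any dimension, and $\epsilon=(\epsilon_1,\dots,\epsilon_N)$.

\subsection{Technical results}

The first lemma is our substitute for empirical process theory.

\begin{lemma}\label{max}
Let $e:[-T,T]\to\R^N$ be a deterministic $b$-Lipschitz map such that $|e(t)|\le a(1+|t|)$ for all $t$. Then
\[
\E\sup_{|t|\le T}\frac{\langle\epsilon,e(t)\rangle^2}{(1+|t|)^4}\le\sigma^2(a^2+2ab).
\]
\end{lemma}

\begin{proof}
The function $Z(t)=\langle\epsilon,e(t)\rangle$ is Lipschitz, so $Z(t)^2=Z(0)^2+2\int_0^tZZ'$. Hence, for all $t$,
\[
\frac{Z(t)^2}{(1+|t|)^4}\le Z(0)^2+2\int_{-T}^T\frac{|Z(\tau)Z'(\tau)|}{(1+|\tau|)^4}\,d\tau .
\]
We have $\E Z(0)^2\le\sigma^2a^2$. By the Cauchy--Schwarz inequality, for almost every $\tau$,
\[
\E|Z(\tau)Z'(\tau)|\le\sigma^2|e(\tau)|\,|e'(\tau)|\le\sigma^2ab(1+|\tau|).
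\]
It remains to note that $\int_\R(1+|\tau|)^{-3}d\tau=1$.
\end{proof}

The second lemma is deterministic. It gives the regularity and the identifiability of the model.

\begin{lemma}\label{geom}
Assume (H).
\begin{itemize}
\item[a)] The map $(\theta,g)\mapsto h_{\theta,g}$ is continuous from $[-\theta_0,\theta_1]\times\G$ to $(\mathcal C[0,1],\|\cdot\|_\infty)$. It is Lipschitz on $I\times\G$ for every compact interval $I\subset(-\theta_0,\theta_1]$.
\item[b)] The map $\alpha\mapsto r_{\alpha,\f}$ is injective on $\Theta$.
\item[c)] Fix $\theta\in(-\theta_0,\theta_1)$ and let $h=h_{\theta,\f}$. The derivative $\dot h(x)=\partial_\theta h_{\theta,\f}(x)$ exists for almost every $x$, and $h,\dot h$ are linearly independent in $L^2[0,1]$.
\end{itemize}
\end{lemma}

\begin{proof}
a) The elements of $\G$ are $L$-Lipschitz and bounded by $L$, so $p(u)$ and $q(u)$ are Lipschitz functions of $(\theta,g,u)$. Along a convergent sequence of triples $(\theta,g,x)$, every limit point of the solutions of \eqref{abscissa} solves the limiting equation. By uniqueness, the solution is continuous in $(\theta,g,x)$, and so is $h_{\theta,g}(x)$. As $x$ ranges over a compact set, the first claim follows.

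For $\theta\in I$, the quotient in \eqref{slope} is at least a constant $\kappa>0$. Let $p,u$ and $\bar p,\bar u$ correspond to two points of $I\times\G$ and to the same $x$. By \eqref{abscissa},
\[
\kappa|u-\bar u|\le|p(u)-p(\bar u)|\le(1-x)|p(0)-\bar p(0)|+|\bar p(\bar u)-p(\bar u)|\le2\|p-\bar p\|_\infty .
\]
So $u$, and then $q(u)$, is Lipschitz in $(\theta,g)$, uniformly in $x$.

\smallskip
b) We measure each curve from its chord. Let $w(u)=\f(u)-(1-u)\f(0)$. This function vanishes at $0$ and $1$, but not identically. With dots denoting derivatives in $\theta$, set
\[
c=\cos\theta+\f(0)\sin\theta>0,\quad s=\frac{\sin\theta}{c},\qquad\text{so that}\quad \dot s=\frac1{c^2},\quad \ddot c=-c .
\]
For $g=\f$, we have $p=(1-u)c+w\sin\theta$ and $q=(1-u)\dot c+w\cos\theta$. Since $c\cos\theta-\dot c\sin\theta=1$, the definition of $h_{\theta,\f}$ becomes
\begin{equation}\label{chord}
x=u-s\,w(u),\qquad h_{\theta,\f}(x)=(1-x)\,\dot c+\frac{w(u)}{c}.
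\end{equation}
Thus $r=r_{\alpha,\f}$ satisfies $|r(x)-(1-x)r(0)|=\lambda|w(u)|/c$. Let $u_0$ be the leftmost maximum point of $|w|$. As $x$ increases with $u$, the leftmost maximum point of the left-hand side is $u_0-s\,w(u_0)$. So $r$ determines $s$, and hence $\theta$ because $\dot s>0$. The maximum value then determines $\lambda$.

\smallskip
c) By \eqref{slope}, the map $u\mapsto x$ is bi-Lipschitz. It therefore preserves null sets in both directions, and $1-sw'$ is bounded away from $0$. For almost every $x$, the Lipschitz function $w$ is differentiable at the corresponding $u$. Fix such an $x$. Since $u$ is locally Lipschitz in $\theta$, a first order expansion of \eqref{chord} gives $(1-sw'(u))\,\dot u=w(u)/c^2$, and then
\[
\dot h(x)=-(1-x)\,c+w(u)\,\psi(w'(u)),\qquad \psi(y)=\frac{y}{c^3(1-sy)}-\frac{\dot c}{c^2}.
\]
Here $\psi$ is injective and $\psi(w')$ is bounded.

By \eqref{chord}, $h\ne0$. Suppose that $\dot h=kh$ almost everywhere. Letting $x\to0$ gives $-c=k\dot c$. The terms in $1-x$ then cancel, and we are left with $w\,(\psi(w')-k/c)=0$ almost everywhere. So $w$ is affine on each connected component of $\{w\ne0\}$. This is impossible, because $w$ vanishes at both ends of such a component.
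\end{proof}

\subsection{Proofs of Theorems \ref{known} and \ref{interp}}

Let $g_N$ stand for either $\f$ or $\f_N$, and let $\alpha_N=(\theta_N,\lambda_N)$ be a minimizer of $M_N(\cdot,g_N)$. In both cases, $g_N-\f$ is $L$-Lipschitz and vanishes on the grid. Cut $[0,1]$ into $m=\lceil N^{2/3}\rceil$ equal intervals. The probability that one of them misses the grid is at most $me^{-N/m}$, which is summable in $N$. By the Borel--Cantelli lemma,
\begin{equation}\label{delta}
\delta_N:=\|g_N-\f\|_\infty=O(N^{-2/3})\quad\text{almost surely.}
\end{equation}

\begin{proof}[Proof of i)]
By Lemma~\ref{geom} a) and b), the function
\[
M(\alpha)=\E M_N(\alpha,\f)=\sigma^2+\int_0^1(r_{\alpha,\f}-r_{\alpha^*,\f})^2
\]
is continuous, and $\alpha^*$ is its only minimum point. We work on the almost sure event where $\delta_N\to0$ and $M_N(\beta,\f)\to M(\beta)$ for all $\beta$ in a countable dense subset of $\Theta$.

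Let $\beta_N\to\alpha$ in $\Theta$, possibly along a subsequence. For $\beta$ in the dense subset, the triangle inequality in $\R^N$ and Lemma~\ref{geom} a) give
\[
\limsup\Big|\sqrt{M_N(\beta_N,g_N)}-\sqrt{M(\beta)}\Big|\le\lim\|r_{\beta_N,g_N}-r_{\beta,\f}\|_\infty=\|r_{\alpha,\f}-r_{\beta,\f}\|_\infty .
\]
Letting $\beta\to\alpha$ shows that $M_N(\beta_N,g_N)\to M(\alpha)$. We apply this to both sides of $M_N(\alpha_N,g_N)\le M_N(\alpha^*,g_N)$. Every limit point $\alpha$ of $(\alpha_N)$ then satisfies $M(\alpha)\le M(\alpha^*)$, so $\alpha=\alpha^*$. As $\Theta$ is compact, $\alpha_N\to\alpha^*$.
\end{proof}

\begin{proof}[Proof of ii)]
Take $h$ and $\dot h$ as in Lemma~\ref{geom} c) at $\theta^*$. Let $B$ be the Lipschitz constant of Lemma~\ref{geom} a) on a neighbourhood $I$ of $\theta^*$. Then $|\dot h(x)|\le B$, the gradient $\dot T=(\lambda^*\dot h,h)^\top$ is bounded, and $V$ is positive definite. From now on, a function of $x$ written without its argument is identified with the vector of its values at $X_1,\dots,X_N$.

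\smallskip
\emph{Step 1: the linear model.}
Let $D$ be the $N\times2$ matrix with rows $\dot T(X_i)^\top/\sqrt N$. Its norm is bounded by a constant. By the law of large numbers, $D^\top D\to V/2$. By the central limit theorem, $D^\top\epsilon$ converges in law to $\mathcal N(0,\sigma^2V/2)$. So $D^\top D$ is invertible with probability tending to one, and
\begin{equation}\label{ols}
\xi_N:=(D^\top D)^{-1}D^\top\epsilon\xrightarrow[N\to\infty]{\mathcal L}\mathcal N(0,\Gamma).
\end{equation}
For $\alpha=(\theta,\lambda)\in\Theta$, set $t=\sqrt N(\theta-\theta^*)$ and
\[
z(\alpha)=\Big(\frac{\lambda}{\lambda^*}\,t,\ \sqrt N(\lambda-\lambda^*)\Big)^{\!\top},\qquad
e(t)=h_{\theta,g_N}-h-(\theta-\theta^*)\dot h\in\R^N .
\]
The factor $\lambda/\lambda^*$ is chosen so that $Y-r_{\alpha,g_N}=\epsilon-Dz(\alpha)-\lambda e(t)$ exactly. Since $D\xi_N$ is the orthogonal projection of $\epsilon$ on the range of $D$, we get
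\begin{equation}\label{quad}
NM_N(\alpha,g_N)=|\epsilon-D\xi_N|^2+|D(z(\alpha)-\xi_N)|^2+R(\alpha),
\end{equation}
where
\[
R(\alpha)=-2\lambda\langle\epsilon,e(t)\rangle+2\lambda\langle Dz(\alpha),e(t)\rangle+\lambda^2|e(t)|^2 .
\]

\emph{Step 2: the remainder.}
Put
\[
\eta_N=N^{-1/4}+(\E|\theta_N-\theta^*|)^{1/2},\qquad
\Theta_N=\{\alpha\in\Theta:|\theta-\theta^*|\le\eta_N\}.
\]
By i), $\eta_N\to0$, and Markov's inequality gives $\PP(\alpha_N\in\Theta_N)\to1$. Take $N$ so large that $[\theta^*-\eta_N,\theta^*+\eta_N]\subset I$. The functions
\[
\omega_N(x)=\sup_{0<|\theta-\theta^*|\le\eta_N}\Big|\frac{h_{\theta,\f}(x)-h(x)}{\theta-\theta^*}-\dot h(x)\Big|
\]
are bounded by $2B$ and tend to $0$ almost everywhere, so $\E\,\omega_N(X_1)^2\to0$. Together with \eqref{delta}, this gives
\[
a_N:=B\sqrt N\,\delta_N+\Big(\frac1N\sum_{i=1}^N\omega_N(X_i)^2\Big)^{1/2}\xrightarrow[N\to\infty]{\PP}0 .
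\]
For $|t|\le\sqrt N\eta_N$, adding and subtracting $h_{\theta,\f}$ shows that $|e(t)|\le a_N(1+|t|)$. On this interval $e$ is $2B$-Lipschitz, because each of its coordinates is $2B/\sqrt N$-Lipschitz. Finally, $e$ and $a_N$ depend only on the grid. We may therefore apply Lemma~\ref{max} conditionally on the grid:
\[
S_N:=\sup_{|t|\le\sqrt N\eta_N}\frac{|\langle\epsilon,e(t)\rangle|}{(1+|t|)^2}
\quad\text{satisfies}\quad
\E[S_N^2\mid X_1,\dots,X_N]\le\sigma^2(a_N^2+4Ba_N).
\]
Hence $S_N\to0$ in probability. Now $\lambda\le\lambda_{\max}$ and $|t|\le\lambda^*|z(\alpha)|/\lambda_{\min}$. So, for some constant $A$ and all $\alpha\in\Theta_N$,
\begin{equation}\label{rem}
|R(\alpha)|\le\rho_N\,(1+|z(\alpha)|^2),\qquad \rho_N:=A(S_N+a_N+a_N^2)\xrightarrow[N\to\infty]{\PP}0 .
\end{equation}

\emph{Step 3: comparison of the minimizers.}
Solving $z(\bar\alpha_N)=\xi_N$, first for the scale and then for the angle, gives a point $\bar\alpha_N=\alpha^*+O_{\PP}(N^{-1/2})$. Since $\alpha^*$ is interior and $\eta_N\ge N^{-1/4}$, both $\alpha_N$ and $\bar\alpha_N$ lie in $\Theta_N$ with probability tending to one. On this event, $M_N(\alpha_N,g_N)\le M_N(\bar\alpha_N,g_N)$. Writing $d_N=z(\alpha_N)-\xi_N$, we deduce from \eqref{quad} and \eqref{rem} that
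\[
|Dd_N|^2\le R(\bar\alpha_N)-R(\alpha_N)\le\rho_N\big(2+3|\xi_N|^2+2|d_N|^2\big).
\]
The smallest eigenvalue $\mu_N$ of $D^\top D$ has a positive limit, and
\[
(\mu_N-2\rho_N)\,|d_N|^2\le\rho_N(2+3|\xi_N|^2)\xrightarrow[N\to\infty]{\PP}0 .
\]
Thus $d_N\to0$ in probability. As $\lambda_N/\lambda^*\to1$, it follows that
\[
\sqrt N(\alpha_N-\alpha^*)=\xi_N+o_{\PP}(1).
\]
The vector $\xi_N$ is the same for both choices of $g_N$. In view of \eqref{ols}, both theorems are proved.
\end{proof}

\section{Perspectives and conclusion}

The proof uses three properties of the approximate template: it belongs to $\G$, it is a function of the grid, and $\sqrt N\|g_N-\f\|_\infty\to0$ almost surely. Any other interpolation scheme with these properties leads to the same limit law.

The simplicity of Lemma~\ref{max} comes from the fact that only one parameter enters nonlinearly, so models with several such parameters would need another tool. The case of a noisy template, raised in \cite{FGK}, is not covered either, since the error on the template is then no longer negligible at the scale $N^{-1/2}$.

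\end{document}
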